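# A short proof of minimax optimal seriation in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Issartel, Giraud and Verzelen showed that the ordering hidden in a noisy bi-Lipschitz Robinson matrix can be estimated in polynomial time at the minimax rate. We give a short, self-contained proof of this theorem through a different estimator, which averages the data locally and then sorts four vectors. It needs neither sample splitting nor any knowledge of the problem parameters. After one elementary bound on the noise, its analysis is deterministic.

## 1 Introduction

To seriate a collection of objects is to arrange them along a line so that similar objects end up close together. The question goes back to the relative dating of archaeological deposits [Robinson, 1951]. It reappears in genome assembly [Recanati et al., 2017] and in the reordering of sparse matrices [Barnard et al., 1995].

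### 1.1 Seriation problem

We work in the setting of [Issartel et al., 2024].

**Model.** Each object $i\in[n]$ has an unknown position $\pi_i$, where $\pi$ is a permutation of $[n]$. The data is the matrix
$$A=F_\pi+\sigma E,\qquad F_\pi=[F_{\pi_i\pi_j}]_{i,j\in[n]}. \tag{1}$$
Both $F\in[0,1]^{n\times n}$ and $E$ are symmetric with null diagonal. The unknown signal $F$ is a Robinson matrix: its off-diagonal entries get smaller as one moves away from the diagonal. The noise variables $(E_{ij})_{i<j}$ are independent and sub-Gaussian with variance proxy 1, that is, $\mathbb E\,e^{tE_{ij}}\le e^{t^2/2}$ for all $t\in\mathbb R$. Their laws are unknown and may differ from one entry to another.

**Objective.** We want to locate all the objects at once. An ordering cannot be distinguished from its mirror image $\pi_i^{rev}=n+1-\pi_i$, so the loss is
$$L_{\max}(\hat\pi,\pi)=\frac1n\min\big(\|\hat\pi-\pi\|_\infty,\ \|\hat\pi-\pi^{rev}\|_\infty\big). \tag{2}$$

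### 1.2 Main contribution

Suppose that the slopes of $F$ lie between $\alpha/n$ and $\beta/n$. The main theorem of [Issartel et al., 2024] is that a polynomial-time estimator attains the optimal error $(\sigma/\alpha)\sqrt{\log(n)/n}$, up to a numerical factor.

Their estimator, SALB, first estimates a matrix of distances. It then bisects the objects around each $i$ using the connected components of a graph, and gives the $n$ bisections a common orientation. Every pair that remains undecided is submitted to a test. To make this test independent of the sets it uses, the distances and the bisection are recomputed without the pair. The construction comprises nine algorithms. Their details and analysis, which also covers a wider class of matrices, fill Appendices B to K of that paper.

We obtain the same guarantee from two observations.

1. **A rough ordering can be read off one column.** Local averaging estimates every entry of $F_\pi$. The smallest estimated entry points to an object near one end, and sorting its column orders all the objects up to $o(n)$ positions.

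2. **The refinement can reuse the data.** We sort the two end groups of the rough ordering against each other, and give their members weights that are linear in the new ranks. Each weight vector is then within Euclidean distance $O(\sigma/\alpha)$ of a *deterministic* vector. Its dependence on the noise therefore adds only $O(\sqrt n)$ to the noise in a weighted row sum, whereas we can afford $\sqrt{n\log n}$.

The first observation replaces the graphs, the bisections and their orientation. The second replaces the sample splitting, the pairwise tests and the comparison matrix.

### 1.3 Related literature

The closest work is [Issartel et al., 2024]. The theorem is theirs, and so is the plan of refining a rough ordering through sums of similarities to objects lying on one side. Our numbering and comparisons refer to the version of May 2024. A later revision, which we have not consulted, calls its procedure SABRE, for "Seriate by Aggregating Bisections and by Re-Evaluating"; see [Schneider and Frey, 2026].

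The bi-Lipschitz model comes from [Giraud et al., 2021], where a bound on the average error is turned into a bound on the maximum error by sample splitting. For random graphs, [Natik and Smith, 2021] improve a spectral ordering by counting neighbors in two end groups computed on subsamples. Our final score is a weighted version of these counts. Other graphon models are treated in [Janssen and Smith, 2020, Janssen et al., 2026].

Our tools are known. Choosing neighbors from $A^2$ and averaging over them is the neighborhood smoothing of [Zhang et al., 2017], which is related to the similarity distance in [Lovász, 2012]. A leave-one-out version is shown to be entrywise consistent in [Eldridge et al., 2016]. The contraction property of sorting is classical; see for instance [Chernozhukov et al., 2009]. Bounding $\|Ew\|_\infty$ by $\|Ew^*\|_\infty+\|E\|_{op}\|w-w^*\|_2$, for a deterministic $w^*$, is familiar from synchronization problems [Bandeira et al., 2017]. What appears to be new is the construction of weights for which this crude bound gives the optimal seriation rate.

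**Organization.** Section 2 states the results, Section 3 describes the estimator, and Section 4 discusses the scope of the argument. The appendices contain all the proofs.

**Notation:** $M_i$ is the $i$-th column of a matrix $M$, and $\|M\|_{op}$ is its operator norm. We write $x_+=\max(x,0)$, $\mathbf 1_S$ for the indicator vector of a set $S$, and $id=(1,2,\dots)$. For a vector $y$, $\operatorname{rank}(y)$ is the permutation that gives rank 1 to the smallest entry, rank 2 to the next, and so on. All ties are broken arbitrarily.

## 2 Result for bi-Lipschitz matrices

### 2.1 Seriation error

**Assumption 2.1** (bi-Lipschitz matrix). *Given $0<\alpha\le\beta$, we write $F\in\mathcal{BL}[\alpha,\beta]$ if, for all distinct $i,j,k$,*
$$|F_{ik}-F_{jk}|\le\beta\,\frac{|i-j|}{n}, \tag{3}$$
$$F_{ik}-F_{jk}\ge\alpha\,\frac{|i-j|}{n}\qquad\text{whenever } k<i<j \text{ or } j<i<k. \tag{4}$$

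In [Issartel et al., 2024], condition (3) is written for all triples. Restricting it to distinct indices only enlarges the class.

Let $\hat\pi$ be the output of Algorithm 1 below. It is computed from $A$ alone, without randomization, in $O(n^3)$ operations.

**Theorem 2.1.** *For all $0<\alpha\le\beta$ and $\sigma>0$, there is a constant $C_{\alpha,\beta,\sigma}$ with the following property. If $n\ge C_{\alpha,\beta,\sigma}$ and $F\in\mathcal{BL}[\alpha,\beta]$, then for every $\pi$, with probability at least $1-1/n^2$,*
$$L_{\max}(\hat\pi,\pi)\le 320\,\frac{\sigma}{\alpha}\sqrt{\frac{\log n}{n}}. \tag{5}$$

This is Theorem 2.1 of [Issartel et al., 2024], with $\hat\pi$ in place of SALB and $1/n^2$ in place of $9/n^2$. As there, the leading constant is numerical, and $\beta$ affects only the threshold on $n$. We have not tried to optimize the constants.

### 2.2 Optimality

For completeness, we include the matching lower bound of [Issartel et al., 2024, Theorem 2.2]. Let $\mathbb P_\pi$ be the law of $A$ when the noise is standard Gaussian and $F_{ij}=1-\alpha|i-j|/n$ for $i\ne j$. For $\alpha\le1$, this is an instance of model (1) with $F\in\mathcal{BL}[\alpha,\beta]$.

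**Theorem 2.2.** *For all $\alpha,\sigma>0$, and all $n$ larger than a constant depending on $(\alpha,\sigma)$, every estimator $\tilde\pi$ satisfies*
$$\max_\pi\ \mathbb P_\pi\left[L_{\max}(\tilde\pi,\pi)\ge\frac{\sigma}{10\,\alpha}\sqrt{\frac{\log n}{n}}\right]\ge\frac12 .$$

## 3 Description of the estimator

Assume that $n\ge100$, and set
$$m=\lceil n^{3/4}\rceil,\qquad q=\lfloor n/10\rfloor,\qquad \phi(t)=\frac{(q+1-t)_+}{q}.$$

---

**Algorithm 1** Seriation by Averaging and Sorting

**Require:** $A$

**Ensure:** a permutation $\hat\pi$

1. For each $i$, let $N_i$ be the set of the $m$ objects $k$ with the smallest values of $d(i,k)=\|(A^2)_i-(A^2)_k\|_2$.
2. For all $i,j$, let $\widehat F_{ij}$ be the mean of the entries of $A$ over $N_i\times N_j$.
3. Choose $(a,b)$ minimizing $\widehat F_{ab}$, and set $\tau=\operatorname{rank}(-\widehat F_a)$.
4. Let $c$ be the object with $\tau_c=5q$, and set
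$$L=\{i:\tau_i\le2q\},\qquad R=\{i:\tau_i>n-2q\},$$
$$U=\{i:\tau_i\le n-3q\},\qquad V=\{i:\tau_i>3q\}.$$
5. Let $\rho$ be the rank vector of $((A\mathbf 1_R)_i)_{i\in L}$. Set $\ell_i=\phi(\rho_i)$ for $i\in L$, and $\ell_i=0$ otherwise. Define $r$ in the same way, with $L$ and $R$ exchanged.
6. With $X=Ar$ and $Y=A\ell$, return $\hat\pi=\operatorname{rank}(S)$, where
$$S_i=(Y_c-Y_i)_+\,\mathbb 1_{i\in V}-(X_c-X_i)_+\,\mathbb 1_{i\in U}. \tag{6}$$

---

We have $\widehat F=B^\top AB/m^2$, where $B$ has columns $\mathbf 1_{N_i}$. Lines 1–2 thus take $O(n^3)$ operations, and the other lines take $O(n^2)$.

### 3.1 Rough ordering

Lines 1–3 compute a rough ordering $\tau$. The noise in a column of $A$ can be as large as the signal, but in a column of $A^2$ it is of smaller order. Hence the members of $N_i$ resemble $i$, and $\widehat F$ is close to the signal. The smallest off-diagonal entry of $F$ links the two ends of the ordering, so $a$ is near one end. Line 3 lists the objects by decreasing similarity to $a$.

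### 3.2 Refinement

The sets $L$ and $R$ are the two end groups of $\tau$. Line 5 reorders each of them, with a root mean square rank error of order $\sqrt n$. Since the slope of $\phi$ is of order $1/n$, the weight vectors $\ell$ and $r$ are then within a bounded Euclidean distance of their ideal values. This is why we use a ramp rather than an indicator function.

Up to noise, $X$ increases along $U$, which lies to the left of $R$. Likewise, $Y$ decreases along $V$, which lies to the right of $L$. Formula (6) joins these two scores at the central object $c$ into a single increasing score.

## 4 Discussion

The guarantee for the refinement (Proposition A.4) is non-asymptotic and does not involve $\beta$. It holds for every rough ordering that is accurate to $q/2$ positions, however that ordering depends on the data. Lines 4–6 can therefore be appended to other seriation methods.

Our threshold $C_{\alpha,\beta,\sigma}$ is large, since we need $\log n\gtrsim(\sigma/\alpha)^2$. The original proof of Theorem 2.1 also has an exponential threshold: with the tuning used in that theorem, condition (112) of [Issartel et al., 2024] requires $\log n>2\beta/\alpha$.

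That paper has further results, which we do not reprove. They concern parameters that vary with $n$, under a tuning adapted to them (Theorem C.3), average-type assumptions (Theorem 4.1), and irregular latent positions (Theorem 5.1). We also make no claim about SALB itself.

## A Proof of Theorem 2.1

Throughout Appendices A and B, we assume that $n\ge100$, so that $n/11\le q\le n/10$. The notation $O(\cdot)$ hides constants that depend only on $(\alpha,\beta,\sigma)$. Algorithm 1 uses the labels only to break ties, and our arguments hold for every way of breaking them. We may therefore label each object by its position, so that $\pi=id$ and $A=F+\sigma E$.

### A.1 Control of the noise and of a sort

We first fill in the diagonal of $F$. Let $G$ agree with $F$ off the diagonal, and set $G_{kk}=\alpha/n+\max_{i\ne k}F_{ik}$. By (4), this maximum is attained at $i=k-1$ or $i=k+1$. When both entries exist, they differ by at most $2\beta/n$, by (3). Thus $G$ is symmetric, its entries are $O(1)$, and
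$$\begin{gathered}\text{each step away from the diagonal, along a row or a column of }G,\\ \text{lowers the entry by an amount in }[\alpha/n,\ 3\beta/n].\end{gathered} \tag{7}$$

Define the ideal weights $\ell^*_i=\phi(i)$ and $r^*_i=\phi(n+1-i)$. Let $\mathcal E$ be the event
$$\|E\|_{op}\le8\sqrt n\quad\text{and}\quad\|Ev\|_\infty\le3\|v\|_2\sqrt{\log n}\ \text{ for all }v\in\{G_1,\dots,G_n,\ell^*,r^*\}. \tag{8}$$

**Lemma A.1.** *The event $\mathcal E$ has probability at least $1-1/n^2$.*

This is the only probabilistic step. Reversing the labels, $i\mapsto n+1-i$, preserves Assumption 2.1, the event $\mathcal E$ and the loss. We may therefore choose the orientation after seeing the data.

The next lemma handles all four sorts.

**Lemma A.2.** *Let $f,y\in\mathbb R^N$, with $f_{i+1}-f_i\ge\gamma>0$ for all $i<N$. Then, for $p\in\{2,\infty\}$,*
$$\|\operatorname{rank}(y)-id\|_p\le\frac2\gamma\,\|y-f\|_p .$$

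### A.2 Error of the rough ordering

**Proposition A.3.** *On $\mathcal E$, after reversing the labels if necessary, Lines 1–3 yield $\|\tau-id\|_\infty=O(n^{17/18})$.*

### A.3 Error of the refinement

**Proposition A.4.** *On $\mathcal E$, for every permutation $\tau$ with $\|\tau-id\|_\infty\le q/2$, Lines 4–6 yield*
$$\|\hat\pi-id\|_\infty\le160\,\frac\sigma\alpha\,\Delta,\qquad\text{where }\ \Delta=\sqrt n\,\Big(\sqrt{\log n}+4000\,\frac\sigma\alpha\Big).$$

### A.4 Conclusion

Choose $C_{\alpha,\beta,\sigma}\ge100$ so that, for $n\ge C_{\alpha,\beta,\sigma}$, the bound of Proposition A.3 is at most $q/2$ and $\Delta\le2\sqrt{n\log n}$. Proposition A.4 then gives (5) on $\mathcal E$, and Lemma A.1 completes the proof. ∎

## B Proofs of lemmas and propositions from Appendix A

### B.1 Proof of Lemma A.1

By independence, a linear combination $\sum_{i<j}b_{ij}E_{ij}$ has variance proxy $s^2=\sum_{i<j}b_{ij}^2$. Its absolute value therefore exceeds $t$ with probability at most $2e^{-t^2/(2s^2)}$. In particular, for fixed $v$ and $i$, the bound $|(Ev)_i|\le3\|v\|_2\sqrt{\log n}$ fails with probability at most $2n^{-9/2}$.

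There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|M\|_{op}\le2\max_{x\in\mathcal N}|x^\top Mx|$ for every symmetric $n\times n$ matrix $M$ [Vershynin, 2012, Lemmas 5.2 and 5.4, with $\varepsilon=1/4$]. For a unit vector $x$, the variable $x^\top Ex$ has variance proxy $4\sum_{i<j}x_i^2x_j^2\le2$. Hence $|x^\top Ex|>4\sqrt n$ with probability at most $2e^{-4n}$.

A union bound gives, for $n\ge100$,
$$\mathbb P(\mathcal E^c)\le2n(n+2)\,n^{-9/2}+2\,(9e^{-4})^n\le n^{-2}.\qquad∎$$

### B.2 Proof of Lemma A.2

Let $\rho=\operatorname{rank}(y)$, and let $z$ be the increasing rearrangement of $y$, so that $y_i=z_{\rho_i}$. Suppose that $i<j$ and $y_i>y_j$. Swapping these two entries replaces the residuals $y_i-f_i$ and $y_j-f_j$ by two numbers that lie between them and have the same sum. This does not increase $\|y-f\|_p$. Finitely many such swaps turn $y$ into $z$, so $\|z-f\|_p\le\|y-f\|_p$. It remains to take $\ell_p$ norms in
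$$\gamma|\rho_i-i|\le|f_{\rho_i}-f_i|\le|f_{\rho_i}-z_{\rho_i}|+|y_i-f_i|.\qquad∎$$

### B.3 Proof of Proposition A.3

We use the following fact twice. If $x\in\mathbb R^n$ satisfies $\|x\|_\infty\le K$ and $|x_{j+1}-x_j|\le K/n$ for all $j$, then
$$\|x\|_\infty^3\le8K\,\|x\|_2^2/n. \tag{9}$$
Indeed, put $t=n\|x\|_\infty/(2K)\le n/2$. At least $t$ indices lie within distance $t$ of a maximizer of $|x_j|$, and at each of them $|x_j|\ge\|x\|_\infty/2$.

**Neighbors have close columns.** Let $W=A-G=\sigma E-\operatorname{diag}(G_{11},\dots,G_{nn})$. By (8), we have $\|W\|_{op}=O(\sqrt n)$, and the entries $(GW)_{ki}=\sigma(EG_k)_i-G_{ki}G_{ii}$ are $O(\sqrt{n\log n})$. Moreover,
$$\|WA_i\|_2\le\|W\|_{op}\big(\|G_i\|_2+\|W\|_{op}\big)=O(n).$$
Every column of $A^2-G^2=GW+WA$ therefore has norm $O(n\sqrt{\log n})$, so that
$$d(i,k)=\|G(G_i-G_k)\|_2+O\big(n\sqrt{\log n}\big)\qquad\text{for all }i,k. \tag{10}$$

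Fix $i$. At least $m$ objects $k$ satisfy $|k-i|<m$. For these, (7) gives $\|G_i-G_k\|_2=O(n^{1/4})$. Since $\|G\|_{op}=O(n)$, they satisfy $d(i,k)=O(n^{5/4})$. The same bound then holds for every $k\in N_i$, by the definition of $N_i$.

Now fix $k\in N_i$, and put $v=G_i-G_k$ and $u=Gv/n$. By (10), $\|u\|_2=O(n^{1/4})$. By (7), both $u$ and $v$ satisfy the hypotheses of (9) with $K=O(1)$. Applying (9) to $u$ gives $\|u\|_\infty=O(n^{-1/6})$, and hence
$$\|v\|_2^2/n=u_i-u_k=O(n^{-1/6}).$$
Applying (9) to $v$ now gives $\|G_i-G_k\|_\infty=O(\epsilon)$, where $\epsilon=n^{-1/18}$.

**Entrywise error.** It follows that $G_{kl}=G_{ij}+O(\epsilon)$ for all $(k,l)\in N_i\times N_j$. The mean of $W$ over any $m\times m$ block is at most $\|W\|_{op}/m=O(n^{-1/4})$ in absolute value. Therefore
$$\max_{i,j}|\widehat F_{ij}-G_{ij}|=O(\epsilon). \tag{11}$$

**Finding an end.** Reverse the labels if necessary, so that $a\le b$. By (7), (11) and the inequality $\widehat F_{ab}\le\widehat F_{1n}$,
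$$\alpha(a-1)/n\le G_{ab}-G_{1b}\le G_{ab}-G_{1n}=O(\epsilon).$$
Using (7) and (11) again, we get $\|\widehat F_a-G_1\|_\infty=O(\epsilon)$. The increments of $-G_1$ are at least $\alpha/n$, so Lemma A.2 with $p=\infty$ gives $\|\tau-id\|_\infty=O(n\epsilon)$. ∎

### B.4 Proof of Proposition A.4

Since $\|\tau-id\|_\infty\le q/2$, we have
$$[q]\subset L\subset U,\qquad\{i>n-q\}\subset R\subset V,\qquad\{i\le c\}\subset U,\qquad\{i\ge c\}\subset V. \tag{12}$$
Also, $\tau_j-\tau_i>q$ implies $j>i$. Thus $U$ lies entirely to the left of $R$, and $V$ lies entirely to the right of $L$. By (4), for every nonnegative vector $w$ and all $i<j$,
$$\begin{aligned}(Fw)_j-(Fw)_i&\ge\alpha\|w\|_1(j-i)/n&&\text{if $w$ is supported in $R$ and }i,j\in U,\\ (Fw)_i-(Fw)_j&\ge\alpha\|w\|_1(j-i)/n&&\text{if $w$ is supported in $L$ and }i,j\in V.\end{aligned} \tag{13}$$

**The weights are almost deterministic.** For $i\in L$, let $\rho_i^*=\#\{k\in L:k\le i\}$ be its true rank within $L$. By (13), $F\mathbf 1_R$ increases by at least $2q\alpha/n$ from each element of $L$ to the next. Lemma A.2 with $p=2$ gives
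$$\|\rho-\rho^*\|_2\le\frac{n}{q\alpha}\,\sigma\|E\mathbf 1_R\|_2\le\frac{n\sigma}{q\alpha}\cdot8\sqrt n\cdot\sqrt{2q}.$$

Since $[q]\subset L$, we have $\rho_i^*=i$ for $i\le q$, and $\rho_i^*>q$ for the other elements of $L$. Hence $\ell_i^*=\phi(\rho_i^*)$ on $L$, while $\ell$ and $\ell^*$ both vanish outside $L$. As $\phi$ is $(1/q)$-Lipschitz and $n/q\le11$,
$$\|\ell-\ell^*\|_2\le8\sqrt2\,\Big(\frac nq\Big)^{3/2}\frac\sigma\alpha\le500\,\frac\sigma\alpha .$$
Using (8) and $\|\ell^*\|_2^2\le q\le n/10$, we obtain
$$\|E\ell\|_\infty\le\|E\ell^*\|_\infty+\|E\|_{op}\|\ell-\ell^*\|_2\le\Delta. \tag{14}$$
Exchanging left and right gives $\|Er\|_\infty\le\Delta$.

**The score is almost increasing.** Let $S^*$ be given by (6), with $X^*=Fr$ and $Y^*=F\ell$ in place of $X$ and $Y$. The map $x\mapsto x_+$ is 1-Lipschitz, so
$$\|S-S^*\|_\infty\le2\sigma\|E\ell\|_\infty+2\sigma\|Er\|_\infty\le4\sigma\Delta.$$

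We have $\|\ell\|_1=\|r\|_1=(q+1)/2\ge n/20$. By (13), $X^*$ increases on $U$ and $Y^*$ decreases on $V$, both with slope at least $\alpha/20$ in absolute value. Since $c\in U\cap V$, the first term of (6) then vanishes for $i\le c$, and the second vanishes for $i\ge c$. By (12),
$$S_i^*=\begin{cases}X_i^*-X_c^*&\text{if }i\le c,\\ Y_c^*-Y_i^*&\text{if }i\ge c.\end{cases}$$
All the increments of $S^*$ are thus at least $\alpha/20$. Lemma A.2 with $p=\infty$ gives $\|\hat\pi-id\|_\infty\le(40/\alpha)\cdot4\sigma\Delta$. ∎

## C Proof of Theorem 2.2

The argument is that of [Issartel et al., 2024, Appendix P]. We use Fano's inequality [Yu, 1997] in the following form. If $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\kappa$, then every test between them errs, under one of them, with probability at least $1-(\kappa+\log2)/\log M$.

Let $M=\lfloor n/4\rfloor$ and $k=\lfloor\frac{\sigma}{4\alpha}\sqrt{n\log n}\rfloor$, so that $1\le k\le n/4$ for large $n$. For $s\in[M]$, let $\pi^{(s)}$ be the transposition of $s$ and $s+k$. If $s<t$, then $\pi^{(s)}_s-\pi^{(t)}_s=k$, and both permutations fix $n$. Hence $L_{\max}(\pi^{(s)},\pi^{(t)})\ge k/n$.

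Compared with the identity, $\pi^{(s)}$ changes at most $2n$ of the means $(\mathbb EA_{ij})_{i<j}$, each by at most $\alpha k/n$. Any two of the mean vectors are thus within Euclidean distance $2\sqrt{2n}\,\alpha k/n$. The divergences are therefore at most $4\alpha^2k^2/(\sigma^2n)\le(\log n)/4$.

Apply Fano's inequality to the test that selects the $\pi^{(s)}$ closest to $\tilde\pi$. For large $n$, this test errs with probability at least $1/2$ under some $\pi^{(s)}$. When it errs, the triangle inequality for $L_{\max}$ gives $L_{\max}(\tilde\pi,\pi^{(s)})\ge k/(2n)$. For large $n$, this is at least $\frac{\sigma}{10\alpha}\sqrt{\log(n)/n}$. ∎
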